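# Sparse and Extremal Inputs for Gaussian Elimination with a Gaussian Circulant Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Zhao proved that multiplying a nonsingular matrix by a Gaussian circulant matrix almost surely lets *Gaussian elimination with no pivoting* (GENP) avoid division by 0. They also showed that this pre-processing fails numerically for the dense matrix of the discrete Fourier transform. We show how bad such a failure can be, and that it occurs for sparse inputs as well. All our results concern one-sided pre-processing and hold with a probability close to 1 for large order $n$.

We construct a real orthogonal matrix with at most four nonzero entries per row for which a pre-processed leading block has an inverse of norm at least $\exp(c\sqrt{n/\log n})$. The same happens for a positive definite matrix with bounded condition number and at most five nonzero entries per row. For orthogonal inputs whose rows are each supported on $s\ge4$ consecutive columns, we prove that the worst case is $\exp(\sqrt{sn})$, up to logarithmic factors in the exponent. Finally, we prove that the Fourier matrix is the worst of all polynomially conditioned inputs, up to a factor polynomial in $n$.

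## 1 Introduction

### 1.1 Gaussian elimination with a circulant multiplier

The accuracy of GENP applied to an $n\times n$ matrix $B$ depends on its leading $k\times k$ blocks $B_{k,k}$. We measure their conditioning by
$$\kappa^*(B)=\|B\|\max_{1\le k\le n}\|(B_{k,k})^{-1}\|.$$
Pre-processing replaces a well-conditioned input $A$ by $AH$ in the hope that $\kappa^*(AH)$ is moderate. An unstructured Gaussian multiplier $H$ is likely to achieve this for every such input [PQY15], [PZ, Section 4.2]. Tight growth estimates for Haar orthogonal multipliers are given in [U26].

A Gaussian circulant multiplier is much cheaper. It needs $n$ random variables and $O(n^2\log n)$ operations. Pan and Zhao [PZ, Section 7] proved that it makes all leading blocks nonsingular with probability 1. Using [P16], they also showed that $\kappa^*(\Omega H)$ is exponentially large for every circulant $H$ when $\Omega$ is the Fourier matrix. They regarded this input as special: circulant multipliers worked well in many tests, and [PZ, Section 4.4] suggests dense structured multipliers as a remedy for sparse inputs.

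Two questions remain. Can the numerical guarantee be recovered for sparse inputs? And are there inputs still worse than $\Omega$? Throughout, $H$ is a real Gaussian circulant matrix independent of $A$, and $c$, $C$ are positive absolute constants.

### 1.2 Contribution: sparse inputs for which pre-processing fails

We say that a matrix has *row width* $s$ if the nonzero entries of each row lie in $s$ consecutive columns. A nonsingular matrix of small row width is just a band matrix with its rows reordered.

For large $n$ and $4\le s\le n/\log n$, we construct a real orthogonal matrix $A$ of row width $s$ such that
$$\kappa^*(AH)\ge\exp\big(c\sqrt{sn/\log n}\,\big)$$
with probability at least $1-e^{-cn}$ (Theorem 3.1). For $s=4$ it is, apart from ordering and boundary rows, a product of two layers of plane rotations.

A variant of this matrix is sparse and positive definite and has bounded condition number. GENP is stable for it without any pre-processing, so there the multiplier is the cause of the instability. Both examples also defeat Gaussian Toeplitz multipliers. We know of no earlier sparse example.

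### 1.3 Contribution: nearly matching upper bounds

For every nonsingular $A$ of row width $s$, we prove that
$$\kappa^*(AH)\le\kappa(A)\exp\big(C\sqrt{sn}\,\log n\big)$$
with probability at least $1-1/n$ (Theorem 5.1). Our orthogonal examples are therefore extremal up to logarithmic factors in the exponent.

For an arbitrary nonsingular $A$, we prove that
$$\kappa^*(AH)\le n^C\kappa(A)\,\kappa^*(\Omega)$$
with the same probability (Theorem 4.1). Thus the example of [PZ] cannot be improved by more than a polynomial factor.

The closest earlier result is due to Shah and Urschel [SU26], who sharpened [P16] and [B22]. They found the exponential rate of $\kappa^*(\Omega)$ and showed that it also bounds the rate for every Fourier submatrix with consecutive columns. In our setting this covers row permutations of $\Omega$, for which the random multiplier merely rescales the rows. Theorem 4.1 covers all nonsingular inputs.

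### 1.4 Organization of the paper

Section 2 contains definitions and two auxiliary lemmas. We construct the sparse examples in Section 3, prove extremality of the Fourier matrix in Section 4, and prove the upper bound for band inputs in Section 5. Section 6 lists what remains open.

## 2 Basic definitions and preliminary results

### 2.1 General and circulant matrices

1. $\|B\|$ and $\|B\|_F$ are the spectral and Frobenius norms, $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ are the singular values, and $\kappa(B)=\|B\|\,\|B^{-1}\|$. The leading $k\times l$ block is $B_{k,l}$. Rows and columns are numbered from 0, and $n\ge2$. The constants $c$ and $C$ may change from line to line.

2. A *Gaussian circulant* matrix is $H=(t_{j-l})_{j,l=0}^{n-1}$, where subscripts are read modulo $n$ and $t=(t_0,\dots,t_{n-1})$ is a real standard Gaussian vector.

3. We call the $n$-th roots of unity *nodes*. Distinct nodes are at least $4/n$ apart. The Fourier matrix is $\Omega=(z^j)_{z,j}$, with the nodes $z$ listed counterclockwise from 1, and $F=\Omega/\sqrt n$ is unitary.

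4. We have $H=F^{-1}DF$, where $D=\operatorname{diag}(d_z)$ and $d_z=\sum_jt_jz^j$. The variable $\operatorname{Re}d_z$ is Gaussian with variance at least 1, and $\mathbb E|d_z|^2=n$. Hence, with probability at least $1-1/(2n)$,
$$\|D\|\le n^C\quad\text{and}\quad\|D^{-1}\|\le n^C.\tag{2.1}$$

**Remark 2.1.** The quantity $\kappa^*$ also measures element growth. If $\Sigma$ is the Schur complement of $B_{k,k}$ in $B$, then the block inversion formula gives
$$\frac{\|\Sigma\|}{\|B\|}-1\le\|B\|\,\|(B_{k,k})^{-1}\|\le\kappa(B)+\kappa(B)^2\frac{\|\Sigma\|}{\|B\|}.$$
So, under (2.1) and for polynomially bounded $\kappa(A)$, the growth factor of GENP for $AH$ equals $\kappa^*(AH)$ up to a polynomial factor.

### 2.2 Zero-free neighborhoods and diagonal scaling

The next two lemmas are essentially known and are needed only for our upper bounds. The first adapts the lemma of Kelley and Meka on slow growth of derivatives [KM21, Lemma 1.6], which builds on work of Kane. The second is a form of Rump's cycle inequality [R03], followed by the standard scaling by path weights. We prove the versions that we use.

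**Lemma 2.1.** *Let $\varphi\ne0$ be a complex polynomial of degree at most $n$ in $n$ variables, and let $t$ be a real standard Gaussian vector. With probability at least $1-\delta$, the polynomial $\varphi$ has no complex zero within distance $\delta/(16n^5)$ of $t$.*

*Proof.* Put $\eta=\delta/(2n^3)$, and let $\psi\ne0$ have degree at most $n$. Fix all variables except $t_l$. Then $|\partial_l\psi|>n|\psi|/\eta$ only if $t_l$ is within $\eta$ of one of at most $n$ roots. So the probability that this inequality holds for some $l$ is at most $n^2\eta$.

Let $\nabla^j\varphi$ be the array of all ordered partial derivatives of order $j$, with its Euclidean norm. Unless this array vanishes identically, take for $\psi$ a combination of its entries with independent standard complex Gaussian coefficients. For fixed $t$ and a suitable $l$, with probability at least $1/2$ we have both
$$|\psi|\le2\|\nabla^j\varphi\|\quad\text{and}\quad|\partial_l\psi|\ge\|\nabla^{j+1}\varphi\|/(2\sqrt n).$$
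Therefore, for $\mu=4n^{3/2}/\eta$, the event $\|\nabla^{j+1}\varphi(t)\|>\mu\|\nabla^j\varphi(t)\|$ has probability at most $2n^2\eta$.

With probability at least $1-\delta$, then, $\varphi(t)\ne0$ and $\|\nabla^j\varphi(t)\|\le\mu^j|\varphi(t)|$ for all $j$. For $\|w\|\le1/(2\mu)$, Taylor's formula gives $|\varphi(t+w)-\varphi(t)|\le(\sqrt e-1)|\varphi(t)|<|\varphi(t)|$. ∎

**Lemma 2.2.** *Suppose that $\det(I+E\Phi)\ne0$ for all complex diagonal $E$ with $\|E\|\le1$. Then there are numbers $\lambda_z>0$ such that $\lambda_z|\Phi_{zw}|\le2\lambda_w$ for all $z,w$.*

*Proof.* We first show by induction that the product of the $|\Phi_{zw}|$ along a simple cycle of length $l$ is at most $2^l$. The hypothesis gives $|\Phi_{vv}|<1$, which settles $l=1$.

Let $v$ lie on a longer cycle and let $|x|=1/2$. Fix $E_{vv}=-x/(1+x\Phi_{vv})$, which has modulus at most 1, and eliminate the index $v$. This shows that the matrix
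$$(\Phi_{zw}+x\Phi_{zv}\Phi_{vw})_{z,w\ne v}$$
again satisfies the hypothesis. By Jensen's formula, the mean of $\log|y+xy'|$ over $|x|=1/2$ is $\log\max\{|y|,|y'|/2\}$. So for some $x$, the cycle with $v$ skipped has, in the new matrix, at least half of the original product. This completes the induction.

Now let $\lambda_w$ be the supremum of the products of the numbers $|\Phi_{zz'}|/2$ along walks ending at $w$, including the empty walk. It is finite by the cycle bound and satisfies the required inequalities. ∎

## 3 Gaussian circulant pre-processing fails for some sparse inputs

**Theorem 3.1.** *Let $n$ be sufficiently large.*

*(i) For every $s$ with $4\le s\le n/\log n$, there is a real orthogonal $n\times n$ matrix $A$ of row width $s$ such that, with probability at least $1-e^{-cn}$,*
$$\kappa^*(AH)\ge\exp\big(c\sqrt{sn/\log n}\,\big).$$

*(ii) There is a real symmetric positive definite $n\times n$ matrix $A$, with $\kappa(A)\le C$ and at most five nonzero entries per row, such that, with probability at least $1-e^{-cn}$,*
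$$\kappa^*(AH)\ge\exp\big(c\sqrt{n/\log n}\,\big).$$

The idea is as follows. Up to a correction of low rank, a Toeplitz block does not mix different arcs of frequencies. On one arc, our input shifts frequencies almost entirely in one direction. A similarity that is diagonal in the Fourier basis damps this shift and so shrinks the contribution of that arc to the determinant. The determinant itself cannot change, and the low-rank correction can make up the difference only if the matrix has a tiny singular value.

Such similarities are the imaginary gauge transformations of Hatano and Nelson [HN96]. Related deterministic effects occur for twisted Toeplitz matrices [TC04].

### 3.1 Parameters

Let $N$ be the largest odd integer with $4N\le n$. In this section the nodes are the $N$-th roots of unity.

We will choose a small absolute constant $\beta\le e^{-6}$, then a much smaller constant $\eta$, and then take $n$ large. Until these choices are made, the constants $C$ do not depend on $\beta$ or $\eta$. For an integer $p$ with $1\le p\le\eta^5N/\log N$, put
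$$\ell=\log\frac1\beta,\quad b=\Big\lfloor\eta\sqrt{\frac{pN}{\log N}}\Big\rfloor,\quad m=\Big\lfloor\frac{p\ell N}{2\pi b}\Big\rfloor,\quad\tau=\frac{2\pi mb}{3N},\quad\varepsilon=e^{-\eta b}.$$

Let $J$ be the arc of nodes with $|\arg z-\pi/2|\le\beta$. The nodes split into four arcs: $J$, its conjugate $\bar J$, and the two arcs between them.

The bound on $p$ gives $\eta b\ge p/(2\sqrt\eta)$. So, for small $\eta$ and large $n$,
$$p\le\frac{p\ell}6\le\tau\le\frac{p\ell}3\le\eta b,\qquad\log n\le\eta b,\qquad m\le\eta N<\frac{\beta N}4\le|J|.\tag{3.1}$$

Let $Z$ be the $N\times N$ cyclic down-shift matrix, let $\omega=e^{2\pi im/N}$, and let $\Lambda=\operatorname{diag}(\omega^j)_{j=0}^{N-1}$. The vectors $u_z=N^{-1/2}(z^{-j})_j$ form the orthonormal *Fourier basis*, and
$$Zu_z=zu_z,\qquad\Lambda u_z=u_{z/\omega},\qquad\overline{u_z}=u_{\bar z}.$$
For an $N\times N$ matrix $T$, let $T^\flat$ be its block diagonal part in this basis with respect to the four arcs. Let $T[J]$ be its diagonal block on $J$.

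### 3.2 The input matrices

We use the filters of Daubechies [D88]. By the Fejér–Riesz theorem, there is a real polynomial $h$ of degree at most $2p-1$ such that, for $|z|=1$,
$$|h(z)|^2=\sum_{j\ge p}\binom{2p-1}{j}y^j(1-y)^{2p-1-j},\qquad y=\frac{|1+z|^2}4.$$
For $p=1$ we take $h(z)=(1+z)/2$. This binomial tail satisfies $|h(z)|^2+|h(-z)|^2=1$ and, by the union bound, $|h(z)|^2\le(4y)^p$.

Put $f(z)=h(-iz)$ and $g(z)=h(iz)$. Then $g(Z)$ is the complex conjugate of $f(Z)$, and on the unit circle $|f|^2+|g|^2=1$ and $|g(z)|\le|z-i|^p$. In particular,
$$|g|\le\beta^p\le e^{-3\tau}\quad\text{and}\quad|f|\ge1/2\quad\text{on }J.\tag{3.2}$$

Write $\sqrt2f(Z)=F_1+iF_2$ and $\Lambda=\Lambda_1+i\Lambda_2$ with real matrices. The matrices $F_1$ and $F_2$ are circulant and satisfy $F_1F_1^T+F_2F_2^T=I$. Hence
$$\begin{pmatrix}F_1&-F_2\\F_2^T&F_1^T\end{pmatrix}\begin{pmatrix}\Lambda_1&-\Lambda_2\\\Lambda_2&\Lambda_1\end{pmatrix}$$
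is orthogonal. Its first block row $(X\mid Y)$ satisfies $X-iY=\sqrt2f(Z)\Lambda$.

Interleave the two block columns, sending their $j$-th columns to positions $2j$ and $2j+1$. Every row is then supported on $4p$ cyclically consecutive columns.

At most $4p$ rows wrap around, and their span is supported on the first $4p$ and the last $4p$ columns. No other row meets both of these sets of columns. Since the span is the orthogonal complement of the other rows, it is the direct sum of two subspaces, one supported on each set. Replace the wrapping rows by orthonormal bases of these two subspaces. We obtain an orthogonal $2N\times2N$ matrix $Q$ of row width $4p$. Let $Q_1$ consist of its first $N$ rows.

Write $[j]$ for $j\bmod N$, and let $P$ be the permutation matrix with $Pe_j=e_{[2j]}$.

**For claim (i)** take $p=\min\{\lfloor s/4\rfloor,\lfloor\eta^5N/\log N\rfloor\}$, $\alpha=0$, $o=0$, and
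$$A=\operatorname{diag}(Q,I_{n-2N}).$$

**For claim (ii)** take $p=1$, $\alpha=\beta$, $o=N$, and
$$A=\operatorname{diag}\left(\begin{pmatrix}\alpha I_N&PQ_1\\Q_1^TP^T&2\alpha^{-1}I_{2N}\end{pmatrix},\,I_{n-3N}\right).$$
This matrix has at most five nonzero entries per row. Since $PQ_1$ has orthonormal rows, $A$ is orthogonally similar to a direct sum of blocks $\left(\begin{smallmatrix}\alpha&1\\1&2/\alpha\end{smallmatrix}\right)$ and scalars $2/\alpha$ and 1. So it is positive definite and $\kappa(A)\le9/\beta^2$.

In both cases $\alpha\le e^{-\tau}$.

### 3.3 The leading block of order $N$

Define $M=N^{-1/2}(AH)_{N,N}P$ in case (i) and $M=N^{-1/2}P^T(AH)_{N,N}P$ in case (ii). For $0\le j,l<N$, put
$$T_0=\frac{(t_{[2j]-[2l]})}{\sqrt N},\quad T_1=\frac{(t_{o+2j-[2l]})}{\sqrt N},\quad T_2=\frac{(t_{o+2j+1-[2l]})}{\sqrt N},\quad T_\pm=\frac{T_1\pm iT_2}{\sqrt2}.$$
Apart from the replaced rows, $M$ equals $\alpha T_0+XT_1+YT_2$. Therefore
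$$M=U_0T_0+U_+T_++U_-T_-+R_0,\qquad\operatorname{rank}R_0\le4p,\tag{3.3}$$
where
$$U_0=\alpha I,\qquad U_+=f(Z)\Lambda,\qquad U_-=g(Z)\Lambda^{-1}.$$
For each of the five matrices $T_j$, the commutator $ZT_j-T_jZ$ vanishes outside two rows and two columns. So it has rank at most 4.

Let $x(z)$ be the point of $[-\sin\beta,\sin\beta]$ closest to $\operatorname{Re}z$. Define a real matrix $\Gamma$ by
$$\Gamma u_z=(2+x(z))^b\,u_z,$$
and put $U_j'=\Gamma^{-1}U_j\Gamma$. We have $\kappa(\Gamma)\le e^b$, and $\Gamma$ is scalar on each of the two arcs other than $J$ and $\bar J$.

For $|\theta-\pi/2|\le\beta$, the derivative of $\log(2+\cos\theta)$ lies in $[-2/3,-1/3]$. So conjugation by $\Gamma$ multiplies each weight of the shifts $\Lambda^{\pm1}$ by at most $e^{2\tau}$. It multiplies each weight of $\Lambda$ inside $J$ by at most $e^{-\tau}$. With (3.2), this gives
$$\|U_j'\|\le e^{2\tau},\qquad\|U_j'[J]\|\le e^{-\tau}\qquad(j=0,+,-).\tag{3.4}$$

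We will compare the two block diagonal matrices
$$M_1=\sum_{j=0,+,-}U_j^\flat T_j^\flat,\qquad M_1'=\sum_{j=0,+,-}(U_j')^\flat T_j^\flat$$
by means of the truncated logarithmic determinant
$$\Psi(B)=\sum_j\log\max\{\sigma_j(B),\varepsilon\}.$$
This function is additive over direct sums. Moreover, $\Psi(B)\ge\log|\det B|$, with equality if $\sigma_{\min}(B)\ge\varepsilon$.

### 3.4 A comparison that holds when $M$ has no tiny singular value

**Lemma 3.1.** *Let $B$ and $B'$ be $N\times N$ matrices with $\|B'\|\le K$, where $K\ge1$. If $B'-B$ is within $\varepsilon/N$ of a matrix of rank at most $\rho$, then*
$$\Psi(B')\le\Psi(B)+\rho\log(K/\varepsilon)+1.$$

*Proof.* We may assume $\rho\le N$. By Weyl's inequality,
$$\max\{\sigma_{j+\rho}(B'),\varepsilon\}\le(1+1/N)\max\{\sigma_j(B),\varepsilon\}.$$
Each of the first $\rho$ terms of $\Psi(B')$ is at most $\log K$. Each of the last $\rho$ terms of $\Psi(B)$ is at least $\log\varepsilon$. ∎

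The next lemma is the off-diagonal compression used in superfast Toeplitz solvers [MRT05].

**Lemma 3.2.** *If $\operatorname{rank}(ZT-TZ)\le4$, then for every integer $l\ge1$ the matrix $T-T^\flat$ is within $N^22^{-l}\|T\|$ of a matrix of rank at most $Cl\log N$.*

*Proof.* In the Fourier basis, the off-diagonal entries of $T$ are $E_{zw}/(z-w)$, where $\operatorname{rank}E\le4$ and $|E_{zw}|\le2\|T\|$.

Split each of the four arcs into $O(\log N)$ pieces, with lengths growing geometrically away from its ends. We can arrange that the diameter of each piece is at most half its distance from the nodes outside the arc. For $z$ in a piece and $w$ outside the arc, expand $1/(z-w)$ in powers of $z-z_0$, where $z_0$ is a fixed node of the piece, and keep $l$ terms. Each piece contributes rank at most $4l$, and the error in each entry is at most $N2^{-l}\|T\|$. ∎

**Lemma 3.3.** *If $\|t\|^2\le2n$ and $\sigma_{\min}(M)\ge\varepsilon$, then*
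$$\Psi(M_1)-\Psi(M_1')\le C\eta\tau N.$$

*Proof.* The matrices $M$ and $T_j$ have norm at most $2\|t\|\le n\le1/\varepsilon$. By Lemma 3.2, each $T_j-T_j^\flat$ is within $e^{-8b}$ of a matrix of rank at most $Cb\log N$.

On $J$ and $\bar J$, the matrix $\Gamma$ coincides with $q(Z)$, where $q(z)=(2+(z+z^{-1})/2)^b$. The range of $T_jq(Z)-q(Z)T_j$ lies in the sum of the ranges of $Z^l(ZT_j-T_jZ)$ for $-b\le l<b$. Hence $q(Z)^{-1}T_jq(Z)-T_j$ has rank at most $8b$. On each of the other two arcs $\Gamma$ is scalar, and so
$$\operatorname{rank}(\Gamma^{-1}T_j^\flat\Gamma-T_j^\flat)\le16b.$$

By (3.3) and (3.4), it follows that $\Gamma^{-1}M\Gamma-\sum_jU_j'T_j^\flat$ is within $3e^{2\tau-7b}\le\varepsilon/N$ of a matrix of rank at most $Cb\log N$. Since $\|\Gamma^{-1}M\Gamma\|\le e^{2b}$, Lemma 3.1 gives
$$\Psi(\Gamma^{-1}M\Gamma)\le\Psi\Big(\sum_jU_j'T_j^\flat\Big)+Cb^2\log N.$$

A shift by $m$ positions moves at most $m$ nodes out of each arc. So $U_\pm-U_\pm^\flat$ and $U'_\pm-(U'_\pm)^\flat$ have rank at most $4m$. Apply Lemma 3.1 twice more, now with $K=3ne^{2\tau}\le\varepsilon^{-4}$:
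$$\Psi\Big(\sum_jU_j'T_j^\flat\Big)\le\Psi(M_1')+Cm\eta b,\qquad\Psi(M_1)\le\Psi(M)+C(b\log N+m)\eta b.$$

By assumption,
$$\Psi(M)=\log|\det M|=\log|\det(\Gamma^{-1}M\Gamma)|\le\Psi(\Gamma^{-1}M\Gamma).$$
Combining these inequalities gives $\Psi(M_1)-\Psi(M_1')\le C(b^2\log N+\eta mb)$. Finally, $b^2\log N\le\eta^2pN\le\eta\tau N$ and $mb\le\tau N$. ∎

### 3.5 The comparison is likely to fail

**Lemma 3.4.** *With probability at least $1-4e^{-|J|/2}$,*
$$\Psi(M_1)-\Psi(M_1')\ge2(\tau-C)|J|-2\eta\tau N.$$

*Proof.* The matrices $M_1$ and $M_1'$ agree on the two arcs where $\Gamma$ is scalar. Both are real, so their blocks on $\bar J$ have the same singular values as their blocks on $J$. Thus the difference equals $2(\Psi(B)-\Psi(B'))$, where $B=M_1[J]$ and $B'=M_1'[J]$.

*Upper bound on $\Psi(B')$.* For $j=0,1,2$, each row of $\sqrt N\,T_j$ consists of distinct coordinates of $t$. Hence $\|T_j[J]\|_F$ is a 1-Lipschitz function of $t$, and the expectation of its square is at most $|J|$. By Gaussian concentration, all three norms are at most $2\sqrt{|J|}$ with probability at least $1-3e^{-|J|/2}$.

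On this event, (3.4) gives $\|B'\|_F\le9e^{-\tau}\sqrt{|J|}$. Since $\varepsilon\le e^{-\tau}$ and $\log\max\{x,1\}\le x^2$, we obtain
$$\Psi(B')\le-\tau|J|+e^{2\tau}\|B'\|_F^2\le(81-\tau)|J|.\tag{3.5}$$

*Lower bound on $\Psi(B)$.* Only the independent variables $t_j$ with $-N<j<3N$ occur. Each residue class modulo $N$ contains at most four of these subscripts, and $I-\frac14\mathbf1\mathbf1^T$ is positive semidefinite in dimension at most 4. So we may realize the variables as
$$t_j=v_{[j]}+t_j',$$
where $v_0,\dots,v_{N-1}$ are independent centered Gaussian variables of variance $1/4$, independent of $t'$.

Let $K=N^{-1/2}(v_{[2(j-l)]})_{j,l}$ and $\nu=(N+1)/2$. The contributions of $v$ to $T_0$, $T_1$ and $T_2$ are $K$, $K$ and $Z^{-\nu}K$, respectively. The matrix $K$ is circulant, say $Ku_z=\xi_zu_z$. Because $J$ lies in the open upper half-plane, the $\xi_z$ for $z\in J$ are independent complex Gaussian variables of variance $1/4$.

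Consequently
$$B=B_0+B_1\operatorname{diag}(\xi_z)_{z\in J},$$
where $B_0$ is independent of the $\xi_z$ and $B_1$ is deterministic. Column $z$ of $B_1$ can be nonzero only in rows $z/\omega$, $z$ and $\omega z$. If $z/\omega\in J$, then its entry in row $z/\omega$ is
$$f(z/\omega)(1+iz^{-\nu})/\sqrt2.$$
We have $|1+iz^{-\nu}|\,|1-iz^{-\nu}|=|1+z^{-1}|\ge1$ on $J$, so by (3.2) this entry has modulus at least $1/6$.

List $J$ counterclockwise, and delete the first $m$ columns and the last $m$ rows. This makes $B_1$ triangular, with the above entries on its diagonal. The resulting submatrix $\widetilde B$ of $B$ therefore satisfies
$$|\det\widetilde B|\ge6^{-|J|}\,|\det(\operatorname{diag}(\xi_z)+B_2)|,$$
where $z$ runs over the remaining columns and $B_2$ is independent of the $\xi_z$.

The last determinant is affine in each $\xi_z$, and the coefficient is a smaller determinant of the same form. Also $\mathbb E|\xi_z+w|^{-1}\le C$ for all complex $w$. Integrating one variable at a time gives $\mathbb E|\det\widetilde B|^{-1}\le C^{|J|}$. By Markov's inequality, $\log|\det\widetilde B|\ge-C|J|$ with probability at least $1-e^{-|J|}$.

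The product of the $|J|-m$ largest singular values of $B$ is at least $|\det\widetilde B|$. Hence
$$\Psi(B)\ge-C|J|-m\eta b\ge-C|J|-\eta\tau N.$$
Together with (3.5), this proves the lemma. ∎

*Proof of Theorem 3.1.* With probability at least $1-e^{-cn}$, the bound of Lemma 3.4 holds and $1\le\|t\|^2\le2n$. Suppose that on this event $\sigma_{\min}(M)\ge\varepsilon$. Then Lemmas 3.3 and 3.4 give
$$2(\tau-C_1)|J|\le C_2\eta\tau N,$$
where $C_1$ and $C_2$ do not depend on $\beta$ or $\eta$.

Choose $\beta$ so that $\ell\ge12C_1$. By (3.1), the left side is then at least $\tau\beta N/4$. Choosing $\eta<\beta/(4C_2)$ gives a contradiction.

Therefore $\|((AH)_{N,N})^{-1}\|\ge e^{\eta b}/\sqrt N$. Moreover $\|AH\|\ge\sigma_{\min}(A)\|t\|\ge c$. Both claims follow, because $p\ge cs$ in case (i) and $p=1$ in case (ii). ∎

**Remark 3.1.** The proof uses only that $H_{3N,N}$ is a Toeplitz matrix with independent standard Gaussian diagonals. So Theorem 3.1 holds, with the same inputs, for Gaussian Toeplitz and Gaussian skew-circulant multipliers.

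## 4 The Fourier matrix is the worst input up to a polynomial factor

**Theorem 4.1.** *Let $A$ be a nonsingular complex $n\times n$ matrix. With probability at least $1-1/n$, for all $k=1,\dots,n$,*
$$\|((AH)_{k,k})^{-1}\|\le n^C\,\|A^{-1}\|\,\|(\Omega_{k,k})^{-1}\|.$$

### 4.1 Reduction to a set of nodes

The case $k=n$ follows from (2.1), so let $k<n$. Write
$$(AH)_{k,k}=WDV,\qquad W=A_{k,n}F^{-1},\qquad V=F_{n,k},$$
and define
$$\Phi=V(WDV)^{-1}W.$$
The rows of $V$ and the columns of $W$ are indexed by nodes. For a set $S$ of nodes, $V_S$ and $W_S$ denote the corresponding submatrices. Since $V$ has orthonormal columns and $\sigma_k(W)\ge1/\|A^{-1}\|$,
$$\|((AH)_{k,k})^{-1}\|\le\|A^{-1}\|\,\|\Phi\|.\tag{4.1}$$

For a set $S$ of $k$ nodes and any node $z$, put
$$a_z=\prod_{v\in S,\ v\ne z}|z-v|.$$

**Lemma 4.1.** *With probability at least $1-1/n$, the bounds (2.1) hold, and for every $k<n$ there is a set $S$ of $k$ nodes such that*
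$$|\Phi_{zw}|\le n^C\,a_z/a_w\quad\text{for all nodes }z,w.\tag{4.2}$$

*Proof.* The polynomial $\varphi(t)=\det(AH)_{k,k}$ is nonzero by [PZ, Theorem 7.1]. Adding a complex diagonal matrix $E$ to $D$ moves $t$ by at most $\|E\|$ and multiplies $\varphi$ by $\det(I+E\Phi)$. Apply Lemma 2.1 with $\delta=1/(2n^2)$ for each $k$, and then apply Lemma 2.2 to a multiple of $\Phi$. With the stated probability, (2.1) holds and there are $\lambda_z>0$ with
$$\lambda_z|\Phi_{zw}|\le n^C\lambda_w.$$

Choose $S$ to maximize $|\det V_S|\prod_{v\in S}\lambda_v$. Let $L$ be the projection onto the range of $V$ given by Lagrange interpolation at $S$. Its columns outside $S$ vanish, and so do the rows of $I-L$ in $S$. For $y\notin S$ and $v\in S$, the Lagrange formula, Cramer's rule and the choice of $S$ give
$$|L_{yv}|=\frac{a_y}{a_v|y-v|}\le\frac{\lambda_v}{\lambda_y}.$$
The equality shows that $L$ satisfies a bound of the form (4.2). The inequality gives
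$$|\Phi_{vy}|\le n^C\lambda_y/\lambda_v\le2n^Ca_v/a_y\qquad(v\in S,\ y\notin S).$$

The matrix $\Pi=\Phi D$ is also a projection onto the range of $V$. Hence $L\Pi=\Pi$ and $\Pi L=L$, and so
$$\Pi=L+L\,\Pi\,(I-L).$$
The right side involves only the entries $\Pi_{vy}$ with $v\in S$ and $y\notin S$, which we have just bounded. Bounds of the form (4.2) are preserved by sums and products, with a larger $C$. So $\Pi$ satisfies (4.2), and then so does $\Phi=\Pi D^{-1}$. ∎

### 4.2 Comparison with consecutive nodes

*Proof of Theorem 4.1.* By (4.1) and (4.2), it suffices to prove that $a_z/a_w\le n^C\|(\Omega_{k,k})^{-1}\|$ for $z\ne w$.

For nodes $v\ne z,w$, put $\rho(v)=|z-v|/|w-v|$, which lies in $[1/n,n]$. Up to a factor of at most $n$, the ratio $a_z/a_w$ is the product of $\rho(v)$ over $S\setminus\{z,w\}$. This set has between $k-2$ and $k$ elements. Hence $a_z/a_w$ is at most $n^2$ times the product of the $k-1$ largest values of $\rho$.

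The function $\rho$ decreases along each of the two arcs from $w$ to $z$. So the nodes giving these values, together with $w$, form a set $S_0$ of $k$ consecutive nodes. The product is the modulus of a Lagrange basis polynomial for $S_0$, namely
$$|(VV_{S_0}^{-1})_{zw}|\le\|V_{S_0}^{-1}\|=\sqrt n\,\|(\Omega_{k,k})^{-1}\|.$$
The last equality holds because rotating $S_0$ multiplies the columns of $V_{S_0}$ by numbers of modulus 1. ∎

Shah and Urschel [SU26] proved that $\max_k\kappa(\Omega_{k,k})=\exp((2G/\pi+o(1))n)$, where $G$ is Catalan's constant and $e^{2G/\pi}=1.791\ldots$.

**Corollary 4.1.** *For every nonsingular $A$, with probability at least $1-1/n$,*
$$\kappa^*(AH)\le n^C\kappa(A)\,\kappa^*(\Omega)=\kappa(A)\,e^{(2G/\pi+o(1))n}.$$
*On the other hand, $\kappa^*(\Omega H)\ge\kappa^*(\Omega)$ for every nonsingular circulant $H$.*

*Proof.* The upper bound follows from Theorem 4.1, (2.1) and the cited estimate. The lower bound is the example of [PZ] and follows from $\Omega H=D\Omega$. ∎

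## 5 An upper bound for band inputs with reordered rows

**Theorem 5.1.** *Let $A$ be a nonsingular complex $n\times n$ matrix of row width $s$, where $1\le s\le n$. With probability at least $1-1/n$,*
$$\kappa^*(AH)\le\kappa(A)\exp\big(C\sqrt{sn}\,\log n\big).$$

We work on the event of Lemma 4.1 and fix $k<n$. The matrix $\Phi$ does not change if we orthonormalize the rows of $A_{k,n}$. So let $\widehat A$ be the orthonormalized matrix, and from now on put $W=\widehat AF^{-1}$. We will show that the set $S$ of Lemma 4.1 must be nearly equidistributed on the circle.

### 5.1 Large minors near all rotations of a set

**Lemma 5.1.** *There is a set $R$ of $k$ nodes with the following property. For every node $\theta$, some set $R_\theta$ of $k$ nodes is obtained from $\theta^{-1}R$ by exchanging at most $j_\theta$ nodes, where*
$$|\det W_{R_\theta}|\ge n^{-Csn}\qquad\text{and}\qquad\sum_\theta j_\theta\le sn.$$

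*Proof.* By the Cauchy–Binet formula, some $R$ has $|\det W_R|\ge2^{-n}$. Let $Y(x)$ consist of the columns indexed by $R$ of
$$\widehat A\,\operatorname{diag}(1,x,\dots,x^{n-1})\,F^{-1}.$$
Then $Y(\theta)=W_{\theta^{-1}R}$ for every node $\theta$. On the unit circle, $\|Y(x)\|\le1$ and $\|Y(x)-Y(x')\|\le n|x-x'|$.

Replacing $\widehat A$ by $A_{k,n}$ multiplies $\det Y(x)$ by a nonzero constant. It also turns each row into a power of $x$ times a polynomial row of degree less than $s$. So $\det Y$ has at most $sn$ nonzero roots. Let $j_\theta$ count those at distance less than $1/n$ from $\theta$, with multiplicity. These discs are disjoint, so $\sum_\theta j_\theta\le sn$.

Fix $\theta$, write $j=j_\theta$, and let $0<\epsilon\le1/(2n)$. Take $sn+1$ equally spaced points on an arc of length $\epsilon$ starting at $\theta$. One of them, $x$, is at distance at least $\epsilon/(4sn)$ from every nonzero root $\zeta$. Now
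$$|\det Y(x)|=|\det Y(1)|\prod_\zeta\frac{|x-\zeta|}{|1-\zeta|},\qquad|1-\zeta|\le2+|x-\zeta|.$$
Each of the $j$ roots near $\theta$ contributes at least $\epsilon n^{-C}$, and every other root contributes at least $n^{-C}$. Writing $\sigma_l=\sigma_l(Y(\theta))$, we obtain
$$\epsilon^jn^{-Csn}\le\prod_{l=1}^k(\sigma_l+n\epsilon).$$

Suppose $j<k$. Letting $\epsilon\to0$ shows that $\sigma_{k-j}>0$. Taking $\epsilon=\sigma_{k-j}/(2n)$ then gives $\sigma_1\cdots\sigma_{k-j}\ge n^{-Csn}$. By the Cauchy–Binet formula, some $k-j$ columns of $W_{\theta^{-1}R}$ span a volume of at least $n^{-Csn}$. If $j\ge k$, we start from the empty set of columns instead.

Since $W$ has orthonormal rows, every proper subspace of $\mathbb C^k$ is at distance at least $n^{-1/2}$ from some column of $W$. Adding such columns one at a time produces $R_\theta$. ∎

### 5.2 An energy estimate

*Proof of Theorem 5.1.* Let $\Delta$ be the product of the distances between all unordered pairs of nodes of $S$, and put
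$$\chi=\max_{z,w}\log(a_z/a_w).$$
Then $|\det V_S|=n^{-k/2}\Delta$ and $\prod_{z\in S}a_z=\Delta^2$.

For any set $R'$ of $k$ nodes, (4.2) bounds the minor of $\Phi$ with rows $S$ and columns $R'$:
$$\frac{|\det V_S|\,|\det W_{R'}|}{|\det(WDV)|}\le n^{Cn}\frac{\Delta^2}{\prod_{w\in R'}a_w}.$$
Since $|\det(WDV)|\le\|D\|^k\le n^{Cn}$, this gives
$$|\det W_{R'}|\prod_{w\in R'}a_w\le n^{Cn}\Delta.$$
Take $R'=R_\theta$ from Lemma 5.1 to obtain
$$\sum_{w\in\theta^{-1}R}\log a_w\le\log\Delta+j_\theta\chi+Csn\log n.$$
The product of $a_w$ over all nodes is $n^k$, so the average of the left side over $\theta$ is nonnegative. Therefore
$$-\log\Delta\le s\chi+Csn\log n.\tag{5.1}$$

Next we bound $\chi$ in terms of $\Delta$. Put $r=1-n^{-2}$ and $p_l=\sum_{v\in S}v^l$. For distinct nodes $z$ and $v$,
$$\frac{|1-rz\bar v|^2}{|z-v|^2}=r+\frac{(1-r)^2}{|z-v|^2}=1+O(n^{-2}).$$
Hence
$$\mathcal E:=\sum_{l\ge1}\frac{r^l|p_l|^2}{l}=-\sum_{v,v'\in S}\log|1-rv\bar v'|=-2\log\Delta+2k\log n+O(1).$$
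Similarly, $\log a_z=\sum_{v\in S}\log|1-rz\bar v|+O(\log n)$ for every node $z$. Since $\sum_lr^l/l=2\log n$, the Cauchy–Schwarz inequality gives
$$|\log a_z|\le\sum_{l\ge1}\frac{r^l|p_l|}{l}+C\log n\le\sqrt{2\mathcal E\log n}+C\log n.$$

Combining this with (5.1), we find
$$\chi^2\le C(s\chi+sn\log n)\log n.$$
As $s\le n$, it follows that $\chi\le C\sqrt{sn}\,\log n$. The theorem now follows from (2.1), (4.1) and (4.2). ∎

**Corollary 5.1.** *Let $n$ be sufficiently large and $4\le s\le n$. The supremum of the median of $\log\kappa^*(AH)$ over all real orthogonal $n\times n$ matrices $A$ of row width $s$ lies between*
$$c\,\frac{\sqrt{sn}}{\log n}\qquad\text{and}\qquad C\sqrt{sn}\,\log n.$$

*Proof.* Apply Theorem 5.1 for the upper bound. For the lower bound, apply Theorem 3.1(i) with row width $\min\{s,\lfloor n/\log n\rfloor\}$. ∎

## 6 Conclusions

The safety theorem of Pan and Zhao for one-sided Gaussian circulant pre-processing cannot be upgraded to numerical safety by assuming that the input is sparse. This remains so if the input is also orthogonal, or positive definite with bounded condition number. For orthogonal inputs of row width $s\ge4$, the worst value of $\log\kappa^*(AH)$ is $\sqrt{sn}$ up to logarithmic factors. Without a restriction on the width, their Fourier example is extremal up to a polynomial factor.

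Our estimates are asymptotic. We have not optimized the constants or determined the order $n$ at which the sparse examples begin to fail in double precision. The correct power of $\log n$ in Corollary 5.1 remains open. So do row widths below 4, which include permutation matrices, and the extension of Theorem 3.1 to circulant multipliers with entries $\pm1$.
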